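# Second-Order Generalization Bounds for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for score-based generative models (SGMs) control the generated distribution through the squared error of the trained score. This error adds up over the $d$ coordinates, and the bounds are vacuous in total variation once it is large. We show that the part of the error caused by the randomness of training affects generated samples only at second order. Suppose the network fluctuates around its mean with total sub-Gaussian variance $V$, and at most $\kappa$ in any direction. These fluctuations then move the law of a generated sample by $\sqrt{\kappa V}$ instead of $\sqrt V$. Moreover, up to its bias, the trained model passes any test fixed in advance with high probability and does not copy its training set. This holds even when $V\gg1$. The bound is optimal among all samplers and fails for the probability flow ODE. We derive algorithm-dependent versions for the kernel regime, for SGD and ADAM on nonconvex networks, and for stable algorithms. Finally, on a nonparametric class, denoising score matching generates valid and novel samples from $d^{1/2+\epsilon}$ training points, although with $o(d)$ points every estimator is, in the worst case, asymptotically singular to the target.

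## 1 Introduction

SGMs produce data by reversing a noising process, with a drift (the score) fitted to $n$ training points [HJA20, SSK+21]. Most of their theory rests on one inequality. If $\mu$ is the data distribution on $\mathbb R^d$ and $\nu_s$ is the distribution generated with a network $s$, then

$$\mathrm{KL}(\mu|\nu_s)\lesssim\mathscr E+T\varepsilon_{\rm s}(s).\tag{1}$$

Here $\mathscr E$ collects the initialization and discretization errors, $T$ is the time horizon, and $\varepsilon_{\rm s}$ is the mean squared score error [CCL+23, CDS25].

Statistical analyses bound the last term, for empirical risk minimizers [OAS23] or for gradient descent in the kernel regime [HRX24]. Dupuis, Shariatian, Haddouche, Durmus and Simsekli [DSH+25] brought general optimizers into this picture. They split $\varepsilon_{\rm s}$ into a training loss, a data-dependent term and a *score generalization gap*, and they bounded the gap using the training trajectory. Farghly et al. [FRDD25] use algorithmic stability for the same purpose.

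These approaches share a limitation. Every coordinate of the score carries its own estimation noise, so in high dimension the right-hand side of (1) can be far above one. Sharper estimates need not help, because $\nu_s$ may really be almost singular to $\mu$. Yet samples can be excellent, and better image models have been observed to have larger generalization gaps [KK26]. We therefore ask what the data and the optimizer must achieve for the *samples* to be right.

A computation familiar from sample amplification and private sampling [AGSV20, RSSS21, GHKM23] suggests that this can take much less than learning $\mu$. For $\mu=\mathrm N(m,\mathrm I)$, the fitted model $\mathrm N(\bar Z,\mathrm I)$ is at KL divergence of order $d/n$ from $\mu$. A sample from it, however, has law $\mathrm N(m,(1+1/n)\mathrm I)$, which is at divergence of order $d/n^2$.

No such cancellation is evident for a diffusion model. The same nonlinear network is evaluated at every step, at points selected by its own earlier errors. We prove that the cancellation nevertheless holds. The idea is to move the information-theoretic analysis of noisy algorithms [RZ16, XR17, PJL18] from the optimizer to the sampler. Practical optimizers inject no noise, but the sampler does. That noise limits how much a trajectory can learn about the errors of the network.

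The law of a sample averaged over training runs has been studied before. Vastola [Vas25] approximates it with path integrals. Pai et al. [PSMA26] express its score as a posterior mean and split the expected KL error into a mutual information and the error of this averaged law; see also [YSL23]. Robustness to centered errors is known when they are redrawn at every step [DNR23, AVD25], whereas training errors persist along the whole trajectory. The works [DFH+26, GMRR26] sharpen (1) for a given network, while we exploit the distribution of the network.

**Contributions.**

- **A second-order bound.** For an arbitrary learning algorithm, the fluctuations of the network cost $\sqrt{\kappa V}$ rather than $\sqrt V$ (Theorems 3.1 and 3.2). We give a high-probability version for a single trained model and a guarantee against copying. For isotropic errors, the admissible variance per coordinate grows from $d^{-1}$ to $d^{-1/2}$.
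- **Optimality.** No sampler has a better guarantee, and the probability flow ODE does not have this one (Propositions 3.1 and 3.2).
- **Algorithm-dependent bounds.** We gain a factor $\sqrt d$ in the kernel regime on all log-concave data (Theorem 4.1), and for SGD and ADAM without injected noise (Theorem 4.2). For stable algorithms, covariances suffice in place of sub-Gaussian bounds (Theorem 4.3).
- **Generation before learning.** We prove that an SGM can generate correctly at sample sizes where every KL or total variation bound on the learned distribution is necessarily vacuous (Theorem 4.4).

**Notation.** We write $\gamma^d$ for the standard Gaussian law, $\mathrm{TV}\in[0,1]$ for total variation, and $\mathscr I(\mu|\nu)=\int\|\nabla\log(\mathrm d\mu/\mathrm d\nu)\|^2\mathrm d\mu$. A *test* is a measurable $f:\mathbb R^d\to[0,1]$, and $\nu(f)=\int f\,\mathrm d\nu$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\lesssim$ hides universal constants.

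## 2 Background on diffusion models

We use the setting of [DSH+25].

**Forward process.** Let $\mathrm d\overrightarrow X_t=-\overrightarrow X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ with $\overrightarrow X_0\sim\mu$. Let $\tilde p_t$ and $\tilde p_{t|0}$ be its marginal and transition densities with respect to $\gamma^d$. The score is $s^\star(t,x)=2\nabla\log\tilde p_t(x)$. Fix $h\le1\le T=Nh$ and put $\tau_k=T-kh$.

**Training.** With $\overrightarrow X^z$ the forward process started at $z$, the denoising loss is

$$\ell(s,z)=\frac1N\sum_{k<N}\mathbb E\big\|s(\tau_k,\overrightarrow X^z_{\tau_k})-2\nabla\log\tilde p_{\tau_k|0}(\overrightarrow X^z_{\tau_k}|z)\big\|^2 .$$

Given i.i.d. points $Z_1,\dots,Z_n$, the score generalization gap is $\mathscr G(s)=\mathbb E\,\ell(s,Z)-n^{-1}\sum_i\ell(s,Z_i)$. The score error is

$$\varepsilon_{\rm s}(s)=\frac1N\sum_{k<N}\mathbb E\big\|(s-s^\star)(\tau_k,\overrightarrow X_{\tau_k})\big\|^2=\mathbb E\,\ell(s,Z)-\mathbb E\,\ell(s^\star,Z).$$

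**Sampling.** The exponential integrator starts from $X_0\sim\gamma^d$ and iterates

$$X_{k+1}=e^{-h}X_k+(1-e^{-h})\,s(\tau_k,X_k)+\sqrt{1-e^{-2h}}\,\xi_k,\qquad\xi_k\sim\gamma^d .\tag{2}$$

Let $P_s$ be the law of $(X_0,\dots,X_N)$ and $\nu_s$ the law of $X_N$. Let $P^\star$ be the law of $(\overrightarrow X_{\tau_0},\dots,\overrightarrow X_{\tau_N})$. We set

$$w=\frac{(1-e^{-h})^2}{1-e^{-2h}}=\tanh(h/2)\in[h/3,h/2].$$

**The first-order bound.** We assume throughout that $\mathscr I(\mu|\gamma^d)<\infty$, and put $\mathscr E=e^{-2T}\mathrm{KL}(\mu|\gamma^d)+h\,\mathscr I(\mu|\gamma^d)$. We need the bound of [CDS25] at the level of paths, and reprove it in Appendix A.1.

**Lemma 2.1.** *For every $s$, we have $\mathrm{KL}(P^\star|P_s)\le\mathscr E+\frac T2\varepsilon_{\rm s}(s)$.*

## 3 Towards guarantees beyond the score error

### 3.1 A key contraction

Let $\omega\sim\pi$ collect the randomness of training, such as the dataset and the seeds. It lies in a standard Borel space. The trained network $s_\omega$ is jointly measurable and integrable in $\omega$. We write $P_\omega,\nu_\omega$ for $P_{s_\omega},\nu_{s_\omega}$, and define

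$$\bar s=\mathbb E\,s_\omega,\qquad\bar\nu=\mathbb E\,\nu_\omega .$$

Thus $\bar\nu$ is the law of the sample obtained by training a model and then running it. It differs from $\nu_{\bar s}$ in general.

**Definition 1.** A *variance proxy* is a measurable field of positive semidefinite matrices $\Sigma(t,x)$ such that

$$\mathbb E\exp\langle v,s_\omega(t,x)-\bar s(t,x)\rangle\le\exp\big(v^\top\Sigma(t,x)v/2\big)\quad\text{for all }v\in\mathbb R^d.\tag{3}$$

For a path $(x_0,\dots,x_N)$, set

$$\mathsf K=w\sum_{k<N}\|\Sigma(\tau_k,x_k)\|,\qquad\mathsf V=w\sum_{k<N}\operatorname{tr}\Sigma(\tau_k,x_k).$$

At a point where no finite proxy exists, both summands are $+\infty$.

Condition (3) concerns one input at a time. It requires no smoothness in $x$ and no independence between inputs or noise levels.

Since $\Sigma$ dominates the covariance of $s_\omega$, the bias-variance decomposition gives

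$$\mathbb E\big[T\varepsilon_{\rm s}(s_\omega)\big]\le T\varepsilon_{\rm s}(\bar s)+3\,\mathbb E_{P^\star}\mathsf V .$$

Arguments based on (1) pay for the whole variance. The next theorem multiplies this cost by the variance in a single direction.

**Theorem 3.1.** *Suppose that $\mathsf K\le\kappa\le1/4$ and $\mathsf V\le V$ on every path. Then, for every probability measure $\rho$,*

$$\mathrm{KL}\Big(\int P_\omega\,\mathrm d\rho(\omega)\,\Big|\,P_{\bar s}\Big)\le2\kappa\,\big(V+\mathrm{KL}(\rho|\pi)\big).$$

The proof, in Appendix A.2, has two steps. For $\rho=\pi$, a trajectory holds at most $2V$ nats of information about $\omega$. The averaged trajectory is driven by the posterior mean of the network's error, and this much information can shift that mean only by order $\sqrt{\kappa V}$.

### 3.2 Quantifying fidelity and novelty

Our main result needs $\mathsf K$ and $\mathsf V$ only along the noising trajectory of a fresh data point.

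**Theorem 3.2.** *Fix $0<\kappa\le1/4$ and $V>0$, and let*

$$\mathscr B=\sqrt{\mathscr E+T\varepsilon_{\rm s}(\bar s)}+P^\star(\mathsf K>\kappa\text{ or }\mathsf V>V).$$

*(i) The law of a generated sample satisfies $\mathrm{TV}(\bar\nu,\mu)\le\mathscr B+\sqrt{\kappa V}$.*

*(ii) For every test $f$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over training,*

$$|\nu_\omega(f)-\mu(f)|\le\mathscr B+\sqrt{\kappa\big(V+\log(2/\delta)\big)} .$$

*(iii) For every $M>0$ and every measurable family of sets $A_\omega$ with $\mu(A_\omega)\le e^{-M}$,*

$$\mathbb E\,\nu_\omega(A_\omega)\le2\big(\mathscr B+\sqrt{\kappa V}\big)+\frac{2V+\log3}{M}.$$

Suppose that $\mathscr B$ is small, $\kappa\asymp1/n$ and $V\asymp d/n$. Then (1) gives $\sqrt{d/n}$, while (ii) gives $\sqrt d/n+\sqrt{\log(2/\delta)/n}$. The test may be arbitrarily complex and may depend on $\mu$. It can, for example, be the indicator of the set of invalid images. By a union bound, $e^{o(n)}$ tests are passed simultaneously.

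A model that returns a random training point also passes fixed tests, and part (iii) excludes this behavior. Suppose balls of radius $R$ have $\mu$-measure at most $e^{-cd}$, and let $A_\omega$ be the union of such balls around the training points. Then $M=cd-\log n$, so the last term vanishes as soon as $V$ and $\log n$ are $o(d)$.

The theorem does not say that $\mathrm{TV}(\nu_\omega,\mu)$ is small. That is false in general, since a test that depends on $\omega$ may separate the two laws. Informally, when $1\ll V\ll1/\kappa$, the model covers only a small random part of the data distribution, but that part is representative.

### 3.3 Optimality and the role of the sampler's noise

Call any Markov kernel $\mathcal S$ from networks to $\mathbb R^d$ a *sampler*.

**Proposition 3.1.** *Let $0<\kappa\le1/4$ and $V=r\kappa$ with $r\in\{1,\dots,d\}$. For every sampler $\mathcal S$, there are a Gaussian $\mu$ and a random network with $\bar s=s^\star$, $\mathsf K\le\kappa$ and $\mathsf V\le V$, such that*

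$$\mathrm{TV}\big(\mathbb E\,\mathcal S(s_\omega),\mu\big)\ge\tfrac1{200}\min\{1,\sqrt{\kappa V}\}.$$

The standard sampler (2) is therefore optimal up to a constant. The probability flow ODE $\dot X_t=\frac12s(T-t,X_t)$, $X_0\sim\gamma^d$, is not.

**Proposition 3.2.** *For $\mu=\gamma^d$, there is a random network, $2$-Lipschitz in $x$ and with $\bar s=s^\star$, such that $\mathrm{TV}(\bar\nu,\mu)\le4d^{-1/6}$, while the law of the ODE output is at total variation $1-o(1)$ from $\mu$ as $d\to\infty$.*

## 4 Tracing the influence of the learning algorithm

### 4.1 The kernel regime

Draw one time $t_i>0$ and one noise vector $\xi_i\sim\gamma^d$ for each training point, independently of the data. The inputs of the regression are $t_i$ and $\tilde Z_i=e^{-t_i}Z_i+\sqrt{1-e^{-2t_i}}\,\xi_i$. Let $\mathcal D$ consist of these inputs and the optimizer's seeds. Call the algorithm *linear* if its output has the form

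$$s_\omega(t,x)=s_0(t,x)+\sum_{i=1}^na_i(t,x)\,\xi_i ,$$

where $s_0$ and the scalar weights $a_i$ depend only on $\mathcal D$.

This covers ridge regression and multi-epoch SGD, with or without momentum, for any scalar kernel or frozen features. We work conditionally on $\mathcal D$, so $\bar s$ is the network trained on noiseless labels. Define the usual variance term

$$\mathsf v=h\sum_{k<N}\mathbb E\sum_{i}a_i(\tau_k,\overrightarrow X_{\tau_k})^2 .$$

**Theorem 4.1.** *Let $\mu$ be log-concave and the algorithm linear. For every test $f$, with conditional probability at least $1-\delta$,*

$$|\nu_\omega(f)-\mu(f)|\le\sqrt{\mathscr E+T\varepsilon_{\rm s}(\bar s)}+4\big(\sqrt d\,\mathsf v\big)^{1/2}+4\big(\mathsf v\log(2/\delta)\big)^{1/3}.$$

Lemma 2.1 gives the same bias term together with $(d\,\mathsf v)^{1/2}$. The requirement $d\,\mathsf v\ll1$ thus becomes $\sqrt d\,\mathsf v\ll1$, with no assumption on the kernel or the training time. When $\mathsf v$ scales as $1/n$, controlling the variance takes $\sqrt d$ times fewer samples.

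### 4.2 SGD and ADAM on nonconvex networks

Consider an optimizer whose state $y$ stays in a closed convex set $\mathcal Y\subset\mathbb R^p$ and defines a network $s_y$. Fix the initial state and batches $B_l$ of $b$ distinct indices, and iterate

$$y_{l+1}=y_l+\eta_lH_l(y_l;Z_{B_l}),\qquad l<J .$$

The *infinite-data run* replaces $H_l(y;Z_{B_l})$ by its mean $\bar H_l(y)$ over a fresh batch. Let $\nu_\infty$ be the distribution generated by its final network. For a vector $y$, write $|y|_2=\|y\|/\sqrt{\dim y}$ and $|y|_\infty=\max_a|y_a|$.

**Assumption 4.1.** There are $L,\varsigma\ge1$ such that the following hold for all $l,t,x$, all $y,y'\in\mathcal Y$, and all batches $\mathbf z,\mathbf z'$ that agree except that one point $z$ is replaced by $z'$.

(a) Every Lipschitz $g$ satisfies $\mathbb Ee^{g(Z)-\mathbb Eg(Z)}\le e^{\varsigma^2\mathrm{Lip}(g)^2/2}$ for $Z\sim\mu$.

(b) $|H_l(y;\mathbf z)-H_l(y';\mathbf z')|_2\le L|y-y'|_2+\frac Lb|z-z'|_2$ and $|s_y(t,x)-s_{y'}(t,x)|_2\le L|y-y'|_2$.

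(c) In the norm $|\cdot|_\infty$, the first two $y$-derivatives of $H_l(y;\mathbf z)$ and $s_y(t,x)$ are bounded by $L$. The map $y\mapsto H_l(y;\mathbf z)-H_l(y;\mathbf z')$ and its derivative are bounded by $L/b$.

Condition (a) follows from a log-Sobolev inequality. Conditions (b) and (c) hold for networks of any width $m$ of the form

$$s_\theta(t,x)_j=\frac1m\sum_{u=1}^mF(t,\theta_{ju},x_{W_j},\zeta_u),\qquad\zeta_u=\frac1d\sum_{j=1}^dG(t,\theta_{ju},x_{W_j}).\tag{4}$$

Here $W_j$ is a cyclic window of fixed size, each $\theta_{ju}$ has fixed dimension, and $F,G$ are bounded with three bounded derivatives, uniformly in $t$. This class contains locally connected networks and dense two-layer mean-field networks with saturating weights.

**Lemma 4.1.** *For data in $[-1,1]^d$, SGD and ADAM applied to the loss $m\,\ell(s_\theta,z)$ of the network (4) satisfy (b) and (c), with $L$ independent of $d,m,n,b$. For ADAM, the stabilizing constant is placed inside the square root, and $L$ depends on the other hyperparameters.*

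Let $S=\sum_l\eta_l$ be the training time, and set

$$c_i=\frac1b\sum_{l:\,i\in B_l}\eta_l,\qquad\chi=\sum_{i=1}^nc_i^2,\qquad\Gamma=Le^{LS}.$$

Complete epochs at a constant learning rate give $\chi=S^2/n$. Independent uniform batches give $\mathbb E\chi\le S^2/n+\sum_l\eta_l^2/b$.

**Theorem 4.2.** *Under Assumption 4.1, for every test $f$, with probability at least $1-\delta$,*

$$|\nu_\omega(f)-\nu_\infty(f)|\lesssim\varsigma^2T\,\Gamma^4\Big(\sqrt d\,\chi\log(2p)+\sqrt{\chi\log(2/\delta)}\Big).$$

No bias term remains in this comparison. For fixed $\varsigma,T,\Gamma$ and complete epochs, $n\gg\sqrt d\log(2p)$ points generate as infinitely many would. A first-order argument gives $\sqrt{d\chi}$ and needs $n\gg d$. The same gain applies to the minibatch noise $\sum_l\eta_l^2/b$.

### 4.3 Stable algorithms and ensembles

Covariances alone cannot replace (3). Take $\mu=\gamma^d$ and $s_\omega=2e^{-t}\theta$, where $\theta$ is $\pm\sqrt V$ times a random basis vector. If $\log d\ll V\ll\sqrt d$, then $\kappa V\to0$ when computed from covariances, yet the largest coordinate exposes the sample. Under stability, covariances do suffice.

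**Theorem 4.3.** *Let $\omega=(\omega_1,\dots,\omega_m)$ have independent blocks. Suppose that changing one block moves $s_\omega(\tau_k,x)$ by at most $\varrho_k$, where $\varrho^2:=w\sum_k\varrho_k^2\le1$. Suppose also that the covariance of $s_\omega(t,x)$ over one block, given the others, has norm at most $\sigma^2(t,x)/m$. Then, for every $\kappa>0$,*

$$\mathrm{TV}(\bar\nu,\mu)\le\sqrt{\mathscr E+T\varepsilon_{\rm s}(\bar s)}+P^\star\Big(w\sum_k\sigma^2(\tau_k,x_k)>\kappa\Big)+2\sqrt{\kappa\,m\varrho^2}.$$

The blocks may be individual training points. They may also be $m$ disjoint shards, each used to train an arbitrary network with clipped outputs, after which the networks are averaged. If one network has outputs of range $O(\sqrt d)$ and covariance of norm $O(1)$, the last term is $O(T\sqrt d/m)$, against $O(\sqrt{Td/m})$ from (1). Nothing else is assumed about the architecture, the optimizer or the training time.

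### 4.4 Generating before learning

We end with a setting in which every term is controlled. Let $\mathcal M_d(\beta)$ be the set of laws on $[-1,1]^d$ of the form

$$\mu_0(\mathrm dz)\propto\prod_{j<d}\psi_j(z_j,z_{j+1})\prod_{j\le d}m_j(\mathrm dz_j),$$

where the $m_j$ are arbitrary probability measures and the $\psi_j$ are arbitrary measurable functions with values in $[1-\beta,1]$.

The training points are drawn from $\mu_0$, and the sampler stops at a fixed noise level $t_0>0$. The target $\mu$ is therefore the law at time $t_0$ of the forward process started from $\mu_0$, and sampler time $t$ corresponds to noise level $t+t_0$. We take $h=d^{-2}$ and $T=\lceil\log d\rceil$.

The network is the exact minimizer of the empirical denoising loss among *all* functions whose $j$-th output depends only on the coordinates in $W_j=\{l:|l-j|\le r\}$. This is the local score machine of Kamb and Ganguli [KG25]. At noise level $t$ it equals $2\lambda_t(\widehat D(t,x)-e^{-t}x)$, where $\lambda_t=e^{-t}/(1-e^{-2t})$ and

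$$\widehat D_j(t,x)=\frac{\sum_iZ_{ij}K_j(Z_i)}{\sum_iK_j(Z_i)},\qquad K_j(z)=\exp\Big(\lambda_t\sum_{l\in W_j}\big(x_lz_l-\tfrac12e^{-t}z_l^2\big)\Big).\tag{5}$$

**Theorem 4.4.** *Fix $t_0>0$ and $\epsilon\in(0,1/4)$. There are $\alpha,\beta,c>0$ such that the following hold for $r=\lfloor\alpha\log d\rfloor$, all large $d$ and all $n$.*

*(i) Let $\Delta=d^{\epsilon}(\sqrt d/n+d^{-1/2})$. For every $\mu_0\in\mathcal M_d(\beta)$, we have $\mathrm{TV}(\bar\nu,\mu)\le\Delta$. For every test $f$, with probability at least $1-\delta$,*

$$|\nu_\omega(f)-\mu(f)|\le\Delta+\sqrt{d^\epsilon\log(2/\delta)/n}.$$

*If $\mu(A_\omega)\le e^{-M}$, then $\mathbb E\,\nu_\omega(A_\omega)\le2\Delta+(d^{1+\epsilon}/n+2)/M$.*

*(ii) For every estimator $\widehat\nu$ based on $n$ points, there is a product law $\mu_0\in\mathcal M_d(\beta)$ such that*

$$\mathbb E\,\mathrm{TV}(\widehat\nu,\mu)\ge1-e^{-cd/n},\qquad\mathbb E\,\mathrm{KL}(\mu|\widehat\nu)\ge2cd/n .$$

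For $d^{1/2+2\epsilon}\le n\ll d$, the model generates valid and novel samples for every law in the class, while no method can learn the class.

In this range the score generalization gap diverges. Indeed, for the product law in (ii), the true score is local, so its empirical loss is at least that of $s_\omega$. Lemma 2.1 then gives

$$\mathbb E[T\mathscr G(s_\omega)]\ge\mathbb E[T\varepsilon_{\rm s}(s_\omega)]\ge4cd/n-2\mathscr E\longrightarrow\infty .$$

## 5 Conclusion

The bias and the variance of a trained score play different roles in generation. The bias enters at first order, while the noise of the sampler reduces the variance to second order. For errors spread over $d$ directions, this saves a factor $\sqrt d$, and no sampler saves more in general. As a result, an SGM can produce valid and novel samples before it has learned the distribution, and despite a diverging generalization gap.

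**Limitations and future work.** Our bounds do not reduce the bias, and they gain little when the variance sits in a few directions. The constant in Theorem 4.2 is exponential in the training time. Theorem 4.4 needs a small, though dimension-independent, interaction strength and a fixed final noise level. We report no experiments. Estimating the covariance of image models across training runs would show how large the gain is in practice.

## Appendix

Appendix A contains the proofs for Sections 2 and 3, and Appendix B those for Section 4. Besides Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, we repeatedly use two standard facts.

- **Donsker–Varadhan (DV):** $\int g\,\mathrm d\rho\le\mathrm{KL}(\rho|\pi)+\log\int e^g\mathrm d\pi$.
- **Gaussian log-Sobolev (LSI) [BGL14]:** if $q_0=\mathrm N(m,\sigma^2\mathrm I)$, then $\mathrm{KL}(q|q_0)\le\frac{\sigma^2}2\mathscr I(q|q_0)$.

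## A Omitted proofs of Sections 2 and 3

### A.1 Proof of Lemma 2.1

Let $(X_k)\sim P^\star$, $Y_k=\nabla\log\tilde p_{\tau_k}(X_k)$ and $I_k=\mathbb E\|Y_k\|^2$, so that $I_N=\mathscr I(\mu|\gamma^d)$. The Ornstein–Uhlenbeck semigroup $(\mathsf P_t)$ is reversible. Hence, given $X_k=x$, the law of $X_{k+1}$ has density $\tilde p_{\tau_{k+1}}(\cdot)/\tilde p_{\tau_k}(x)$ with respect to $\mathrm N(e^{-h}x,(1-e^{-2h})\mathrm I)$. The identity $\nabla\mathsf P_h=e^{-h}\mathsf P_h\nabla$ gives $\mathbb E[Y_{k+1}|X_k]=e^hY_k$. In particular $I_k\le I_{k+1}$.

Write $s(\tau_k,X_k)=2Y_k+e_k$. By LSI, the expected KL divergence between the two transition kernels is at most $(1-e^{-2h})/2$ times

$$\mathbb E\Big\|Y_{k+1}-\frac{2Y_k+e_k}{1+e^{-h}}\Big\|^2=I_{k+1}-e^{2h}I_k+\frac{\mathbb E\|(e^h-1)Y_k-e_k\|^2}{(1+e^{-h})^2}\le I_{k+1}-I_k+\frac{2\,\mathbb E\|e_k\|^2}{(1+e^{-h})^2}.$$

The last step uses $2(e^h-1)^2\le e^{2h}-1$ for $h\le1$. Step $k$ therefore costs at most $h(I_{k+1}-I_k)+w\,\mathbb E\|e_k\|^2$. The initial laws contribute at most $e^{-2T}\mathrm{KL}(\mu|\gamma^d)$, by entropy decay along the semigroup. The chain rule concludes the proof. ∎

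### A.2 Proof of Theorem 3.1

**Lemma A.1.** *Suppose that $\int e^{\langle v,U\rangle}\mathrm d\pi\le e^{v^\top\Sigma v/2}$ for all $v$, and let $D=\mathrm{KL}(\rho|\pi)<\infty$. Then*

$$\int\|U\|^2\mathrm d\rho\le2\operatorname{tr}\Sigma+4\|\Sigma\|D,\qquad\Big\|\int U\,\mathrm d\rho\Big\|^2\le2\|\Sigma\|D .$$

*Proof.* The case $\Sigma=0$ is trivial. Otherwise, let $a=1/(2\|\Sigma\|)$ and $g\sim\gamma^d$. Then

$$\int e^{a\|U\|^2/2}\mathrm d\pi=\mathbb E_g\int e^{\sqrt a\langle g,U\rangle}\mathrm d\pi\le\det(\mathrm I-a\Sigma)^{-1/2}\le e^{a\operatorname{tr}\Sigma},$$

because $-\log(1-y)\le2y$ on $[0,1/2]$. DV gives the first claim. For the second, apply DV to $\langle v,U\rangle$ with $v=\int U\,\mathrm d\rho/\|\Sigma\|$. ∎

We prove a slightly stronger statement than Theorem 3.1. The *stopped sampler* uses $s_\omega$ at step $k$ if the sums defining $\mathsf K$ and $\mathsf V$, taken up to and including $k$, are at most $\kappa$ and $V$. Otherwise it uses $\bar s$. Let $\widetilde P_\omega$ be its path law. Under the hypothesis of Theorem 3.1, $\widetilde P_\omega=P_\omega$.

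**Lemma A.2.** *If $\kappa\le1/4$, then for every $\rho$,*

$$\mathrm{KL}\Big(\int\widetilde P_\omega\,\mathrm d\rho\,\Big|\,P_{\bar s}\Big)\le2\kappa\big(V+\mathrm{KL}(\rho|\pi)\big),\qquad\int\mathrm{KL}(\widetilde P_\omega|P_{\bar s})\,\mathrm d\pi\le2V .$$

*Proof.* Assume $\mathrm{KL}(\rho|\pi)<\infty$. Draw $\omega\sim\rho$ and then $X\sim\widetilde P_\omega$, and let $\mathcal F_k=\sigma(X_0,\dots,X_k)$. Let $\iota_k$ be the indicator that step $k$ uses $s_\omega$. It is $\mathcal F_k$-measurable. Put

$$u_k=\iota_k\sqrt w\,(s_\omega-\bar s)(\tau_k,X_k),\qquad\kappa_k=\iota_kw\|\Sigma(\tau_k,X_k)\|,\qquad V_k=\iota_kw\operatorname{tr}\Sigma(\tau_k,X_k).$$

Then $\sum_k\kappa_k\le\kappa$ and $\sum_kV_k\le V$ on every path. The normalized increment

$$Y_k=\frac{X_{k+1}-e^{-h}X_k-(1-e^{-h})\bar s(\tau_k,X_k)}{\sqrt{1-e^{-2h}}}$$

equals $u_k+\xi_k$. Under $P_{\bar s}$ it would be standard Gaussian given $\mathcal F_k$.

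*Step 1: information in the trajectory.* Let $\rho_k$ be the law of $\omega$ given $\mathcal F_k$, and let $D_k=\mathrm{KL}(\rho_k|\pi)$. Let $A_k$ be the KL divergence of the law of $(\omega,X_0,\dots,X_k)$ from the corresponding marginal of $\pi\otimes P_{\bar s}$. The chain rule, applied in both orders, gives

$$\mathbb ED_k\le A_k=\mathrm{KL}(\rho|\pi)+\frac12\sum_{j<k}\mathbb E\|u_j\|^2 .$$

Given $\mathcal F_k$, the vector $u_k$ is a fixed function of $\omega$, to which Lemma A.1 applies. Thus $\mathbb E[\|u_k\|^2|\mathcal F_k]\le2V_k+4\kappa_kD_k$. By induction, every $A_k$ is finite.

Since $\rho_k=\mathbb E[\rho_N|\mathcal F_k]$ and KL is convex, $D_k\le\mathbb E[D_N|\mathcal F_k]$. As $\kappa_k$ is $\mathcal F_k$-measurable, it follows that

$$\mathbb E\sum_k\kappa_kD_k\le\kappa A_N,\qquad\mathbb E\sum_k\kappa_kD_{k+1}\le\kappa A_N .\tag{6}$$

Hence $A_N\le\mathrm{KL}(\rho|\pi)+V+2\kappa A_N$, and so $A_N\le2(V+\mathrm{KL}(\rho|\pi))$. For $\rho=\pi$, this is the second claim.

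*Step 2: the averaged trajectory.* Given $\mathcal F_k$, the density of $Y_k$ with respect to $\gamma^d$ is

$$q_k(y)=\int e^{\langle u_k,y\rangle-\|u_k\|^2/2}\,\mathrm d\rho_k .$$

By Bayes' rule, $\nabla\log q_k(Y_k)=\int u_k\,\mathrm d\rho_{k+1}$. The chain rule, LSI and Lemma A.1 now give

$$\mathrm{KL}\Big(\int\widetilde P_\omega\,\mathrm d\rho\,\Big|\,P_{\bar s}\Big)=\sum_k\mathbb E\log q_k(Y_k)\le\frac12\sum_k\mathbb E\Big\|\int u_k\,\mathrm d\rho_{k+1}\Big\|^2\le\mathbb E\sum_k\kappa_kD_{k+1}.$$

By (6), the right-hand side is at most $\kappa A_N$. ∎

### A.3 Proof of Theorem 3.2

Let $\Omega_0$ be the set of paths with $\mathsf K\le\kappa$ and $\mathsf V\le V$. The measures $P_\omega$ and $\widetilde P_\omega$ agree on $\Omega_0$. By Lemma 2.1 and Pinsker's inequality, $\mathrm{TV}(P_{\bar s},P^\star)+P^\star(\Omega_0^c)\le\mathscr B$.

For a test $f$, let $g=f(x_N)\mathbf 1_{\Omega_0}$. Then $\nu_\omega(f)\ge\widetilde P_\omega(g)$ and $P_{\bar s}(g)\ge\mu(f)-\mathscr B$. Lemma A.2 and Pinsker's inequality give, for every $\rho$,

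$$\int\nu_\omega(f)\,\mathrm d\rho\ge\mu(f)-\mathscr B-\sqrt{\kappa\big(V+\mathrm{KL}(\rho|\pi)\big)} .\tag{7}$$

Taking $\rho=\pi$ proves (i).

For (ii), let $E$ be the event that $\mu(f)-\nu_\omega(f)$ exceeds the stated bound. If $\pi(E)\ge\delta/2$, then $\rho=\pi(\cdot|E)$ has $\mathrm{KL}(\rho|\pi)\le\log(2/\delta)$, which contradicts (7). The same argument applies to $1-f$.

For (iii), let $Q$ be the joint law of $\omega\sim\pi$ and $X\sim\widetilde P_\omega$, and let $\widetilde P$ be the law of $X$. Let $\Omega_1$ be the set where $\mathrm d\widetilde P\le2\,\mathrm dP^\star$. Then

$$\widetilde P(\Omega_1^c)\le2\,\mathrm{TV}(\widetilde P,P^\star),\qquad\widetilde P(\Omega_1\setminus\Omega_0)\le2P^\star(\Omega_0^c).$$

Since $P_\omega$ and $\widetilde P_\omega$ agree on $\Omega_0$, this yields

$$\mathbb E\,\nu_\omega(A_\omega)\le2\big(\mathscr B+\sqrt{\kappa V}\big)+Q(E'),\qquad E'=\{X\in\Omega_1,\ X_N\in A_\omega\}.$$

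We have $(\pi\otimes\widetilde P)(E')\le2e^{-M}$ and $\mathrm{KL}(Q|\pi\otimes\widetilde P)\le\mathrm{KL}(Q|\pi\otimes P_{\bar s})\le2V$. Applying DV to $M\mathbf 1_{E'}$ gives $MQ(E')\le2V+\log3$. ∎

### A.4 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* The score of $\mathrm N(\theta,\mathrm I)$ is $s^\theta=2e^{-t}\theta$. Let $\epsilon=\frac1{200}\min\{1,\kappa\sqrt r\}$. If $\mathrm{TV}(\mathcal S(s^\theta),\mathrm N(\theta,\mathrm I))\ge\epsilon$ for some $\theta$, take $\mu=\mathrm N(\theta,\mathrm I)$ and the deterministic network $s^\theta$.

Otherwise, take $\mu=\gamma^d$ and $\theta\sim\mathrm N(0,\kappa\Pi)$, where $\Pi$ is an orthogonal projection of rank $r$. Then $\bar s=0=s^\star$ and $\Sigma=4e^{-2t}\kappa\Pi$. Hence $\mathsf K\le2h\kappa/(e^{2h}-1)\le\kappa$ and $\mathsf V\le r\kappa$. By convexity, $\mathbb E\,\mathcal S(s^\theta)$ is within $\epsilon$ of $\mathrm N(0,\mathrm I+\kappa\Pi)$.

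Theorem 1.1 of [DMR18] states that $\mathrm{TV}(\mathrm N(0,\mathrm I+A),\gamma^d)\ge\frac1{100}\min\{1,\|A\|_F\}$ whenever $\mathrm I+A\succ0$. For $A=\kappa\Pi$ this lower bound is $2\epsilon$, and the triangle inequality concludes the proof. ∎

*Proof of Proposition 3.2.* Let $a=d^{-1/3}$, let the $\omega_j$ be independent and uniform on $[0,2\pi]$, and set

$$s_\omega(T-t,x)_j=2a\sin(x_j/a+\omega_j-t)\,\mathbf 1_{t<1}.$$

Then $\bar s=0=s^\star$ and $\mathscr E=0$. By Hoeffding's lemma, $\Sigma=4a^2\mathbf 1_{t<1}\mathrm I$ is a proxy, so $\mathsf K\le4a^2$ and $\mathsf V\le4a^2d$. Theorem 3.2(i) gives the first claim for $d\ge64$. For smaller $d$ it is trivial.

Along the ODE, the phase $y_t=X_{t,j}/a+\omega_j-t$ solves $\dot y=\sin y-1$ for $t<1$. The initial phases are independent and uniform modulo $2\pi$. The variable $c_t=\cot(\pi/4-y_t/2)$ satisfies $\dot c_t=-1$, and $c_0$ is standard Cauchy. Therefore

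$$\mathbb E\sin y_t=1-\mathbb E\frac2{1+(c_0-t)^2}=\frac{t^2}{4+t^2}.$$

The displacements $a\int_0^1\sin y_t\,\mathrm dt$ of the coordinates are thus i.i.d., bounded by $a$, and have mean $c_*a$ for a universal $c_*>0$. It follows that $d^{-1/2}\sum_jX_{T,j}=c_*d^{1/6}+O_{\mathbb P}(1)$. Under $\mu$, this statistic is standard Gaussian. ∎

## B Omitted proofs of Section 4

### B.1 Proof of Theorem 4.1

Given $\mathcal D$, the $\xi_i$ are independent. Each has a density proportional to $e^{-\|\xi\|^2/2}$ times a log-concave function. By the Bakry–Émery criterion and Herbst's argument [BGL14], $\xi_i-\mathbb E[\xi_i|\mathcal D]$ is sub-Gaussian with proxy $\mathrm I$. So $\Sigma=\sum_ia_i^2\,\mathrm I$ is a proxy, $\mathsf V=d\,\mathsf K$, and $\mathbb E_{P^\star}\mathsf K\le\mathsf v/2$.

Assume $0<\mathsf v<\infty$, since the other cases follow by letting $\kappa\to0$ or are trivial. Put

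$$\Delta=(\sqrt d\,\mathsf v)^{1/2}+(\mathsf v\log(2/\delta))^{1/3},\qquad\kappa=\mathsf v/\Delta,\qquad V=d\kappa .$$

Then $\kappa\sqrt d\le\Delta$ and $\kappa\log(2/\delta)\le\Delta^2$, and Markov's inequality gives $P^\star(\mathsf K>\kappa)\le\Delta/2$. If $\kappa\le1/4$, apply Theorem 3.2(ii). Otherwise $4\Delta>1$, and there is nothing to prove. ∎

### B.2 Proofs of Theorem 4.2 and Lemma 4.1

*Step 1: fluctuations.* Replace $Z_i$ by $Z_i'$, and let $y^{(i)}_l$ be the new iterates. As in [HRS16], each step multiplies the distance between the two runs by at most $1+\eta_lL$, and adds a term when $i\in B_l$. Conditions (b) and (c) give

$$|y_l-y_l^{(i)}|_2\le\Gamma c_i|Z_i-Z_i'|_2,\qquad|y_l-y_l^{(i)}|_\infty\le\Gamma c_i .\tag{8}$$

Hence $\langle v,s_\omega(t,x)\rangle$ is $L\Gamma c_i\|v\|$-Lipschitz in $Z_i$. Applying (a) to its martingale increments shows that $\varsigma^2\Gamma^4\chi\,\mathrm I$ is a proxy.

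Take $\kappa=\varsigma^2T\Gamma^4\chi/2$ and $V=d\kappa$. The theorem is trivial if $\kappa>1/4$. Otherwise, Theorem 3.1 and the conditioning argument of Appendix A.3 give, with probability at least $1-\delta$,

$$|\nu_\omega(f)-\nu_{\bar s}(f)|\le\kappa\sqrt d+\sqrt{\kappa\log(2/\delta)} .\tag{9}$$

*Step 2: bias.* Let $\bar y_l=\mathbb Ey_l$. By (8) and McDiarmid's inequality, each coordinate of $y_l$ is sub-Gaussian with proxy $\Gamma^2\chi/4$. Thus $\mathbb E|y_l-\bar y_l|_\infty^2\le\Gamma^2\chi\log(2p)$. Taylor's formula and (c) give

$$|\mathbb E\bar H_l(y_l)-\bar H_l(\bar y_l)|_\infty\le\tfrac L2\Gamma^2\chi\log(2p),\qquad|\bar s-s_{\bar y_J}|_\infty\le\tfrac L2\Gamma^2\chi\log(2p).\tag{10}$$

Next, in $H_l(y_l;Z_{B_l})$, replace the points of the batch one at a time by independent copies, leaving $y_l$ unchanged. Replacing $Z_i$ by $Z_i'$ changes the expectation by $\mathbb E\,\Phi(y_l)$, where $\Phi(y)$ is the difference of the two values of $H_l$ at $y$. Exchanging $Z_i$ and $Z_i'$ flips the sign of $\Phi$ and turns $y_l$ into $y_l^{(i)}$. By (c) and (8),

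$$|\mathbb E\,\Phi(y_l)|_\infty=\tfrac12\big|\mathbb E[\Phi(y_l)-\Phi(y_l^{(i)})]\big|_\infty\le\frac{L\Gamma c_i}{2b}.$$

Let $y_l^\infty$ be the infinite-data run and $e_l=|\bar y_l-y_l^\infty|_\infty$. We obtain

$$e_{l+1}\le(1+\eta_lL)e_l+\eta_l\Big(\frac{L\Gamma}{2b}\sum_{i\in B_l}c_i+\frac L2\Gamma^2\chi\log(2p)\Big).$$

Now $\sum_l\eta_lb^{-1}\sum_{i\in B_l}c_i=\chi$ and $LS\le\Gamma$, so $Le_J\lesssim\Gamma^4\chi\log(2p)$. With (10), this gives $|\bar s-s_{y_J^\infty}|_\infty\lesssim\Gamma^4\chi\log(2p)$ at every $(t,x)$.

For any two networks, the chain rule gives $\mathrm{KL}(P_s|P_{s'})\le\frac T4\sup\|s-s'\|^2$. Therefore $\mathrm{TV}(\nu_{\bar s},\nu_\infty)\lesssim\sqrt{Td}\,\Gamma^4\chi\log(2p)$. Adding (9) proves Theorem 4.2. ∎

*Proof of Lemma 4.1.* Consider four operations on arrays: averaging over an index, duplicating along a new index, shifting an index cyclically, and applying entrywise a fixed function with two bounded derivatives on the relevant range. Each is Lipschitz for $|\cdot|_2$ and has two bounded derivatives for $|\cdot|_\infty$, with constants independent of the array sizes. The same holds for any composition of a bounded number of them, and in particular for (4).

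Put $x=e^{-t}z+\sqrt{1-e^{-2t}}\,\xi$ and $a_t=2e^{-2t}/\sqrt{1-e^{-2t}}$. The residual is $R_j=s_\theta(t,x)_j-2e^{-t}z_j+a_t\xi_j$. The gradient $m\nabla_{\theta_{ju}}\ell$ is the average over grid times of

$$2\,\mathbb E\Big[R_j\nabla_\theta F_{ju}+\frac1d\sum_lR_l\,\partial_\zeta F_{lu}\,\nabla_\theta G_{ju}\Big].$$

This is a sum of terms $\mathbb E[A_{ju}]$, $a_t\mathbb E[\xi_jA_{ju}]$ and $a_td^{-1}\sum_l\mathbb E[\xi_lA_{jlu}]$. Each array $A$ is a bounded composition of the above kind in $(\theta,z)$, uniformly in $t$ and $\xi$. Since $|\mathbb E[\xi_lU]|\le(\mathbb EU^2)^{1/2}$, these expectations preserve both kinds of bounds. The grid average of $a_t$ is at most a universal constant because $T\ge1$.

The gradient is therefore bounded, jointly Lipschitz for $|\cdot|_2$, and has two bounded $\theta$-derivatives for $|\cdot|_\infty$. Averaging over a batch supplies the factors $1/b$, which settles SGD. For ADAM, the moment estimates stay in a fixed box, and $H_l$ is an entrywise smooth function of them and of the batch gradient. ∎

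### B.3 Proof of Theorem 4.3

We combine Lindeberg's replacement with the second-moment method. Let $\iota_k$ indicate that $w\sum_{j\le k}\sigma^2(\tau_j,x_j)\le\kappa$, and let $s^{(i)}=\mathbb E[s_\omega|\omega_1,\dots,\omega_i]$. Let $P^{(i)}$ be the averaged path law of the sampler that uses $\bar s+\iota_k(s^{(i)}-\bar s)$ at step $k$. Then $P^{(0)}=P_{\bar s}$, and $P^{(m)}$ agrees with $\mathbb EP_\omega$ on paths that are never stopped. By the argument leading to (7), it suffices to prove

$$\mathrm{TV}(P^{(i)},P^{(i-1)})\le2\sqrt{\kappa\varrho^2/m}.\tag{11}$$

Fix $\omega_1,\dots,\omega_{i-1}$. Let $Q$ be the path law at stage $i-1$, with innovations $\xi_k$. Put

$$v_k=\iota_k\sqrt w\,(s^{(i)}-s^{(i-1)})(\tau_k,X_k),\qquad b_k=\iota_kw\,\sigma^2(\tau_k,X_k)/m .$$

Write $\mathbb E_i$ for the average over $\omega_i$ with the path fixed. By the hypotheses and Jensen's inequality,

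$$\mathbb E_iv_k=0,\qquad\mathbb E_iv_kv_k^\top\preceq b_k\mathrm I,\qquad\sum_k\|v_k\|^2\le\varrho^2,\qquad\sum_kb_k\le\kappa/m .$$

Let $\Lambda_k=\exp\sum_{j<k}(\langle v_j,\xi_j\rangle-\|v_j\|^2/2)$. The stage-$i$ law, averaged over $\omega_i$, has density $\mathbb E_i\Lambda_N$ with respect to $Q$. Let primes denote an independent copy of $\omega_i$, also averaged by $\mathbb E_i$. Integrating out one innovation at a time gives

$$\mathbb E_Q(\mathbb E_i\Lambda_N)^2-1=\sum_k\mathbb E_Q\,\mathbb E_i\big[\Lambda_k\Lambda_k'\big(e^{\langle v_k,v_k'\rangle}-1\big)\big].$$

Use $e^a-1\le a+a^2$ for $|a|\le1$. The linear term is $\|\mathbb E_i[(\Lambda_k-1)v_k]\|^2\le b_k\mathbb E_i(\Lambda_k-1)^2$. Since $2\Lambda_k\Lambda_k'\le\Lambda_k^2+\Lambda_k'^2$, the quadratic term is at most $b_k\varrho^2\mathbb E_i\Lambda_k^2$.

The process $U_k=\mathbb E_i[(\Lambda_k-1)^2+\varrho^2\Lambda_k^2]$ is a $Q$-submartingale, and $\mathbb E_Q\Lambda_N^2\le e^{\varrho^2}$. Hence

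$$\mathbb E_Q(\mathbb E_i\Lambda_N)^2-1\le\mathbb E_Q\sum_kb_kU_k\le\frac\kappa m\,\mathbb E_QU_N\le\frac\kappa m\big(e^{\varrho^2}-1+\varrho^2e^{\varrho^2}\big)\le\frac{5\kappa\varrho^2}m .$$

Total variation is at most half the square root of the left-hand side. Averaging over $\omega_1,\dots,\omega_{i-1}$ gives (11). ∎

### B.4 Proof of Theorem 4.4

**Proof of (i).** Constants $C$ depend only on $t_0$, and $d$ is large in terms of $t_0$ and $\epsilon$. We choose $\alpha\le1$ in Step 2 and set $\beta=e^{-1/\alpha}\le1/2$. Then $\beta^{r+1}\le1/d$ and $2r+1\le3\alpha\log d$. Write $\lambda=\lambda_{t_0}$, and note that $\lambda_{t+t_0}\le\lambda e^{-t}$. We may assume $\kappa:=d^\epsilon/(2n)\le1/4$, since otherwise $\Delta\ge1$.

*Step 1: mixing.* A law in $\mathcal M_d(\beta)$ is a Markov chain. Its transition from $z_j$ is proportional to $\psi_j(z_j,\cdot)$ times a probability measure that does not depend on $z_j$, and so dominates $1-\beta$ times that measure. Two copies can therefore be coupled to merge with probability at least $1-\beta$ at each step and to stay together afterwards. The same holds in the reverse direction.

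Let $D_j(t,x)$ be the posterior mean of the $j$-th clean coordinate given the noisy vector $x$. Let $D_j^{\rm loc}(t,x)$ be its posterior mean given only $x_{W_j}$. Both posteriors lie in $\mathcal M_d(\beta)$, because conditioning only changes the measures $m_l$. Given the at most two clean coordinates adjacent to $W_j$, they induce the same law on $z_{W_j}$. By the coupling, changing one of these boundary values changes the conditional mean of $z_j$ by at most $2\beta^{r+1}$. Thus

$$|D_j-D_j^{\rm loc}|\le4/d .\tag{12}$$

*Step 2: truncation.* With the network (5), the recursion (2) reads

$$X_{k+1}=a_kX_k+2(1-e^{-h})\lambda_{\tau_k+t_0}\widehat D+\sqrt{1-e^{-2h}}\,\xi_k,$$

where $a_k\in[0,e^{-h}]$ is deterministic and $|\widehat D|_\infty\le1$. By induction, $X_k=\Xi_k+U_k$, where $|U_k|_\infty\le2\lambda$ and $\Xi_k\sim\mathrm N(0,\sigma_k^2\mathrm I)$ with $\sigma_k\le1$. Define

$$\mathcal X=\Big\{x:\sum_{l\in W_j}|x_l|\le(9+6\lambda)\sqrt\alpha\log d\ \text{ for all }j\Big\}.$$

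By Gaussian concentration, $\sum_{l\in W_j}|\Xi_{k,l}|$ exceeds $|W_j|+6\sqrt\alpha\log d$ with probability at most $d^{-6}$. There are $d$ windows and $N\le d^3$ steps. So, for every dataset, the sampler leaves $\mathcal X$ with probability at most $1/d$.

Replace $\widehat D$ by $D^{\rm loc}$ outside $\mathcal X$. This changes each $\nu_\omega$ by at most $1/d$ in total variation. In Steps 3 and 4, $\bar s$, $\mathsf K$ and $\mathsf V$ refer to the modified network.

On $\mathcal X$ we have $|\log K_j|\le C\sqrt\alpha\log d$. Choose $\alpha$ so small that any two values of $K_j$ have ratio at most $R=d^{\epsilon/4}$. For fixed $x\in\mathcal X$, $t$ and $j$, rescale $K_j$ to take values in $[1,R]$.

*Step 3: bias.* For $x\in\mathcal X$, we have $\widehat D_j-D_j^{\rm loc}=\widehat a/\widehat b$, where

$$\widehat a=\frac1n\sum_i(Z_{ij}-D_j^{\rm loc})K_j(Z_i),\qquad\widehat b=\frac1n\sum_iK_j(Z_i)\ge1 .$$

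Since $\mathbb E\widehat a=0$,

$$\big|\mathbb E[\widehat a/\widehat b]\big|=\big|\mathbb E\big[\widehat a\,(1/\widehat b-1/\mathbb E\widehat b)\big]\big|\le\big(\operatorname{Var}\widehat a\cdot\operatorname{Var}\widehat b\big)^{1/2}\le2R^2/n .$$

Together with (12), this gives $T\varepsilon_{\rm s}(\bar s)\le C(1/d+dR^4/n^2)$. Also $\mathscr I(\mu|\gamma^d)\le4\lambda^2d$, so LSI gives $\mathscr E\le C/d$.

*Step 4: fluctuations.* Fix $x\in\mathcal X$. One training point has weight at most $R/n$ in (5), so changing it moves $\widehat D_j$ by at most $4R/n$. The oscillation of $g=\langle v,\widehat D(t,x)\rangle$ in the single variable $Z_{il}$ is therefore at most

$$o_{il}=\frac{4R}n\sum_{j\in W_l}|v_j|,\qquad\text{and}\qquad\sum_{i,l}o_{il}^2\le\frac{16R^2(2r+1)^2}n\|v\|^2 .$$

We now use the martingale method for Markov chains [KR08]. Concatenate the training points into one chain of length $nd$. By the coupling of Step 1, the $a$-th martingale increment of $g$ has conditional range at most $\sum_{a'\ge a}\beta^{a'-a}o_{a'}$. Hoeffding's lemma and Young's convolution inequality give

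$$\log\mathbb Ee^{g-\mathbb Eg}\le\frac{\sum_ao_a^2}{8(1-\beta)^2}\le\frac12\sum_ao_a^2 .$$

Outside $\mathcal X$ the modified network is deterministic. Hence, on every path, $\mathsf K\le CR^2(\log d)^2/n\le\kappa$ and $\mathsf V\le d\kappa$.

Apply Theorem 3.2 with $V=d\kappa$. Step 3 gives $\mathscr B\le C(d^{-1/2}+d^{\epsilon/2}\sqrt d/n)$, so $\mathscr B+\sqrt{\kappa V}+1/d\le\Delta$ for large $d$. The three claims follow.

**Proof of (ii).** Let $a=1/(4\sqrt n)$, and draw $\sigma$ uniformly from $\{\pm1\}^d$. Let $\mu_0^\sigma$ be the product law on $\{\pm1\}^d$ with mean $a\sigma$, and let $\mu^\sigma$ be the corresponding target. Write $\mathrm{Aff}(p,q)=\int\sqrt{\mathrm dp\,\mathrm dq}$.

The two possible laws of one noisy coordinate are at total variation $c_0a$, where $c_0>0$ depends only on $t_0$. Their affinity is therefore at most $1-c_0^2a^2/2$.

Let $\sigma'$ be a conditionally independent copy of $\sigma$ given the data. The pairs $(\sigma_j,\sigma_j')$ are independent across $j$. The two possible laws of $(Z_{ij})_{i\le n}$ have KL divergence at most $3na^2$, and hence total variation at most $1/2$. Since $\sigma_j'$ is a randomized guess of $\sigma_j$ from these observations, $\mathbb P(\sigma_j\ne\sigma_j')\ge1/4$. By the Cauchy–Schwarz inequality,

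$$\mathbb E\,\mathrm{Aff}(\widehat\nu,\mu^\sigma)=\mathbb E\int\sqrt{\mathrm d\widehat\nu}\;\mathbb E\big[\sqrt{\mathrm d\mu^\sigma}\,\big|\,\text{data}\big]\le\big(\mathbb E\,\mathrm{Aff}(\mu^\sigma,\mu^{\sigma'})\big)^{1/2}\le\Big(1-\frac{c_0^2a^2}8\Big)^{d/2}.$$

So some fixed $\sigma$ satisfies $\mathbb E\,\mathrm{Aff}(\widehat\nu,\mu^\sigma)\le e^{-cd/n}$, with $c=c_0^2/256$. Both claims follow from $1-\mathrm{TV}\le\mathrm{Aff}$, $\mathrm{KL}\ge-2\log\mathrm{Aff}$ and Jensen's inequality. ∎
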